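# How Much Does Splitting Improve Lomonosov's Turnip? Sharp Efficiency Thresholds for Network Unreliability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Split-Turnip algorithm of Vaisman, Kroese and Gertsbakh estimates network unreliability by combining Lomonosov's turnip with multilevel splitting. Its efficiency has been proved only for special families of graphs. We determine how far this guarantee extends in terms of the number $s$ of non-terminal nodes. On simple $n$-node networks with a fixed common edge failure probability, the turnip needs only polynomial effort in the worst case if and only if $s=O(1)$. For the Split-Turnip with the best choice of budget, the corresponding condition is $s=O(\log n/\log\log n)$. For arbitrary failure probabilities, let $k$ be the number of terminals and $\Delta$ the ratio of the total edge birth rate to the smallest one. Up to factors $2^{O(s)}k^4\Delta$, splitting reduces the worst-case effort for constant relative standard deviation from $(\Delta/s)^s$ to $\min\{s,\log_2(2\Delta/s)\}^s$, and no budget reduces it further. We also show that adding one path to the network for which the Split-Turnip was proved efficient makes the required effort exponential. All lower bounds are unconditional.

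*Keywords:* Terminal Network Reliability, Permutation Monte Carlo, Multilevel Splitting, Lower Bounds

## 1. Introduction

The failure probability of a well-designed network is usually too small for crude simulation, so it matters which rare-event methods can be trusted on which networks. Let $G=G(V,E,W)$ be a connected undirected graph with $n$ nodes and a set $W$ of $k\geqslant2$ terminals. We call the other $s=n-k$ nodes *relays*. Each edge $e$ fails independently with probability $q_e\in(0,1)$. The unreliability $\bar r$ is the probability of the event *DOWN* that the working edges do not connect $W$.

Exact computation of $\bar r$ is #P-hard [1]. For $s=0$, Karger [2] gave a fully polynomial randomized approximation scheme (FPRAS), and almost-linear time is now known for a common failure probability [3]. For two terminals, Feng, Fu and Guo [4] recently obtained an FPRAS for the reliability $1-\bar r$, but showed that approximating $\bar r$ is #BIS-hard.

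This paper concerns two simulation methods that accept any terminal set. The first is Lomonosov's turnip (LT) [5]. Lomonosov [6] proved a polynomial sample bound for an estimator of this type under a condition on the failure probabilities. Vaisman, Kroese and Gertsbakh [7] exhibited a family $\mathfrak S(\ell)$ on which LT performs badly, and introduced the second method, the Split-Turnip (ST). They proved that ST is an FPRAS on $\mathfrak S(\ell)$. Their proof requires the transition probabilities and the value of a trajectory to depend only on its length. Both methods are known for their bounded relative variance in the rare-event limit, but the size of the bound on general instances is typically unknown; see [8].

We bound the variance of both methods on every network and construct matching examples. Put $\lambda(e)=-\ln q_e$ and, for $s\geqslant 1$,

$$
\Delta=\frac{\sum_e\lambda(e)}{\min_e\lambda(e)},\qquad L=\min\left\{s,\ \lceil\log_2(2\Delta/s)\rceil\right\}. \tag{1}
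$$

For equal failure probabilities, $\Delta=|E|$. Table 1 summarizes the main results.

| Method | Worst-case effort for constant relative standard deviation | Polynomial effort suffices if and only if |
|---|---|---|
| LT | $(\Delta/s)^s$ | $s=O(1)$ |
| ST, best budget | $L^s$ | $s=O(\log n/\log\log n)$ |

*Table 1: The middle column holds up to factors $2^{O(s)}k^4\Delta$. The last column refers to the worst case over simple networks with a fixed common failure probability and at most $s$ relays.*

Beyond the thresholds in the last column, there are networks on which any polynomial effort returns $o(\bar r)$ with probability tending to one. This does not follow from #BIS-hardness, even conditionally. Our hard networks have $O(\log n)$ relays, and a simple estimator without splitting is efficient on all such networks (Remark 3.1).

Several ingredients are classical. The comparison of the total merging rate with the minimum cut goes back to Lomonosov and Polesskii [9] and underlies random contraction [10]; the case $s=0$ of Theorem 3.1 is essentially that argument. ST is a scheme of the "go with the winners" type [11], and our expansion over pairs of particles follows the approach of [12]. Proving failure through a missed typical set is the method of Chatterjee and Diaconis [13]. Jenner et al. [14] proved related negative results on finding minimum two-terminal cuts by contraction. The new ingredients are Lemma 3.2, which bounds the survival probability of the whole process by the rates along any one trajectory, and lower bounds that hold for every budget.

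Section 2 recalls the two algorithms and gives a simple network that defeats ST. Section 3 proves the upper bounds. Section 4 gives the matching networks and derives the thresholds, and Section 5 lists what remains open.

## 2. The Turnip and the Split-Turnip

Let each edge $e$ be born at an independent $\mathsf{Exp}(\lambda(e))$ time. Then *DOWN* is the event that the terminals are still disconnected at time 1. The components formed by the born edges are called *blocks*.

A *trajectory* lists the edges whose births merge two blocks, up to the step $T$ at which the terminals become connected. Thus $k-1\leqslant T\leqslant n-1$. A prefix of a trajectory is *alive* if it does not connect the terminals, and *finished* otherwise.

Let $\Lambda_t$ be the total rate of the edges between different blocks after $t$ steps. Such an edge $e$ comes next with probability $\lambda(e)/\Lambda_t$. Given the trajectory, the holding times $\xi_t\sim\mathsf{Exp}(\Lambda_t)$ are independent. LT samples a trajectory and returns

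$$
H=\mathbb P(\xi_0+\dots+\xi_{T-1}>1\mid\text{trajectory}),
$$

which has mean $\bar r$. For a prefix $x$, let $\mathbb P(x)$ be its probability and put $h(x)=\mathbb E(H\mid x)$.

**Algorithm 2.1 (One run of ST [7]).** *Given a network and a budget $B\geqslant1$:*

1. ***(Initialization)*** *Create $B$ empty prefixes, called particles. Set $P\leftarrow1$ and $C\leftarrow0$.*
2. ***(Extension)*** *Extend every particle independently by one step. For each one that finishes, add $(P/B)H$ to $C$. Let $B'$ be the number of survivors. If $B'=0$, return $C$.*
3. ***(Splitting)*** *Set $P\leftarrow PB'/B$. Replace each survivor by $\lfloor B/B'\rfloor$ copies, and give one more copy to each member of a uniformly chosen set of $B \bmod B'$ survivors. Go to Step 2.*

The output $\overline R$ is the average of $N$ independent runs, and the *effort* is $NB$. The case $B=1$ is LT. We write $\mathrm{CV}^2=\mathrm{Var}(C)/\bar r^2$. The least effort giving $\mathrm{Var}(\overline R)\leqslant\bar r^2$ with budget $B$ is within a factor 2 of $B(1+\mathrm{CV}^2)$.

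Give every particle the *weight* $P/B$. Splitting multiplies the total weight carried by a survivor by a factor that lies in $[1/2,2]$ and has conditional mean 1. By induction, the expected total weight of the particles equal to a prefix $x$ is $\mathbb P(x)$. Consequently, a set $\mathcal A$ of trajectories contributes $\mathbb E(H;\mathcal A)=\mathbb P(\mathcal A\cap DOWN)$ to $\mathbb E(C)$.

**Lemma 2.1 (Missed trajectories).** *Along a sequence of networks and parameters $N,B$, let $\mathcal A$ be a set of trajectories and $\mathcal G$ an event concerning one run. Suppose that*

1. $\mathbb P(\mathcal A\mid DOWN)\to1$;
2. *the contribution $C_{\mathcal A}$ of $\mathcal A$ to $C$ satisfies $\mathbb E(C_{\mathcal A};\mathcal G^c)=o(\bar r)$;*
3. $N\,\mathbb P(\mathcal G\text{ holds and the run completes a trajectory in }\mathcal A)\to0$.

*Then $\overline R/\bar r\to0$ in probability.*

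**Proof:** The part of $\overline R$ that comes from trajectories outside $\mathcal A$, or from runs violating $\mathcal G$, has mean $o(\bar r)$, so Markov's inequality applies to it. The rest is zero with probability tending to one. $\square$

### 2.1. One Extra Path Defeats Splitting

The network $\mathfrak S(\ell)$ of [7] has two terminals, joined by an edge and by $\ell$ paths of length two. Let $\mathfrak S^+(\ell)$ be obtained by joining them by one more path, of length $2\ell$. This is a series-parallel network with $4\ell+1$ edges.

**Theorem 2.1 (Exponential effort).** *Fix $p\in(0,1)$ and let every edge of $\mathfrak S^+(\ell)$ fail with probability $1-p$. If $NB\leqslant\exp(p^4\ell/1300)$, then $\overline R/\bar r\to0$ in probability as $\ell\to\infty$.*

**Proof:** Every cycle contains both terminals, so a trajectory is an initial segment of the birth order. Call the $2\ell$ edges on the paths of length two *short*. Put $\delta=p^2/25$ and $t=\lfloor\delta\ell\rfloor$. Let $\mathcal A$ consist of the trajectories with $T>t$ that have at most $(1/2-p/6)t$ short edges among the first $t$. We apply Lemma 2.1 with $\mathcal G$ the sure event.

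**1. The set $\mathcal A$ is typical.** Given *DOWN*, the paths are independent, each conditioned to be incomplete at time 1. For the long path this condition has probability $1-o(1)$.

Consider the time by which an unconditioned edge is born with probability $y\leqslant p$. A short edge is born by then with conditional probability $y(1-p)/(1-p^2)=y/(1+p)$. The numbers of born short edges and born long-path edges, divided by $\ell$, therefore converge in probability to $2y/(1+p)$ and $2y$.

These limits sum to $\delta$ at some $y_0<p$. Take $y$ just below and just above $y_0$. It follows that the $t$-th birth precedes time 1, and hence $T>t$, with conditional probability tending to one. It also follows that the proportion of short edges among the first $t$ converges to $1/(2+p)<1/2-p/6$.

**2. The set $\mathcal A$ is missed.** In a sample of size $t$ drawn without replacement, a proportion falls short of its mean by $a$ with probability at most $\mathrm e^{-2a^2t}$ [15]. With $a=p/7$, this gives $\mathbb P(\mathcal A)\leqslant\mathrm e^{-\delta t}$ for large $\ell$.

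An alive prefix of length less than $t$ can be finished by at most $t$ of the at least $3\ell$ remaining edges. It therefore survives a step with probability at least $\rho=1-\delta/3\geqslant\mathrm e^{-\delta/2}$. Given that a specified particle survives, $B'$ dominates $1+\mathsf{Bin}(B-1,\rho)$, so its expected number of copies is at most

$$
\mathbb E\frac{B}{1+\mathsf{Bin}(B-1,\rho)}\leqslant\frac1\rho .
$$

After $t$ steps, the expected number of particles that are prefixes of members of $\mathcal A$ is thus at most $B\rho^{-t}\mathbb P(\mathcal A)\leqslant B\mathrm e^{-\delta t/2}$. Since $\delta t/2\geqslant p^4\ell/1250-1$, condition 3 holds. $\square$

## 3. The Analysis

For $F\subseteq E$ write $\lambda(F)=\sum_{e\in F}\lambda(e)$, and let $\lambda_{\min}$ be the smallest rate. Let $c$ be the minimum rate of a cut that separates two terminals. Then $\bar r\geqslant\mathrm e^{-c}$.

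Suppose that an alive prefix of length $t$ has $\kappa$ blocks containing terminals. Each of them has boundary rate at least $c$, so

$$
\Lambda_t\geqslant\kappa c/2,\qquad \kappa\geqslant\max\{2,k-t\}. \tag{2}
$$

If $\kappa=2$, let $F$ be the set of edges leaving terminal-free blocks. The two boundary rates sum to at most $2(\Lambda_t-\lambda(F))+\lambda(F)$, and therefore

$$
\lambda(F)\leqslant2(\Lambda_t-c). \tag{3}
$$

No trajectory finishes during the first $k-2$ steps. We say that a prefix of length $k-2+j$ is at *level* $j$; it has $s+2-j$ blocks. For an alive prefix $x$ at level $j\in\{0,\dots,s\}$, define

$$
\gamma_i=1-\frac{c}{\Lambda_{k-2+i}}\quad(0\leqslant i<j),\qquad \Pi(x)=\prod_{i<j}\gamma_i .
$$

Every step lowers the total rate by at least $\lambda_{\min}$, and the rate at level $j$ is at least $c$. Hence the $\gamma_i$ decrease, and

$$
\gamma_i\geqslant(j-i)/\Delta. \tag{4}
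$$

**Lemma 3.1 (Value of a prefix).** *Let $x$ be alive at level $j$. If the trajectory finishes at the next step, then $H\leqslant\binom k2\bar r/\Pi(x)$. Moreover, $h(x)\leqslant2^sk^2\,\bar r/\Pi(x)$.*

**Proof:** Condition on $x$, and let $S$ be the birth time of its last edge. By (2),

$$
\mathbb E\,\mathrm e^{cS}=\prod_{t<k-2+j}\frac{\Lambda_t}{\Lambda_t-c}\leqslant\frac1{\Pi(x)}\prod_{\kappa=3}^k\frac{\kappa}{\kappa-2}=\frac{\binom k2}{\Pi(x)}.
$$

The remaining time $\zeta$ until the terminals connect is independent of $S$. If $\mathbb P(\zeta>y)\leqslant a\mathrm e^{-cy}$ for all real $y$, then

$$
\mathbb P(S+\zeta>1)\leqslant a\,\mathrm e^{-c}\,\mathbb E\,\mathrm e^{cS}. \tag{5}
$$

Given that the next step finishes, $\zeta$ is exponential with rate at least $c$, so $a=1$ works. In general, $\zeta>y$ requires that some terminal-separating cut formed by whole blocks sees no birth for a further time $y$. There are fewer than $2^{s+1}$ such cuts, so $a=2^{s+1}$ works. $\square$

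**Theorem 3.1 (Efficiency of LT).** *On every network, LT satisfies $1+\mathrm{CV}^2\leqslant\binom k2\Delta^s/s!$.*

**Proof:** By (4) and $\Delta\geqslant n-1>s$, we have $1/\Pi(x)\leqslant\Delta^j/j!\leqslant\Delta^s/s!$. Now use Lemma 3.1 and $\mathbb E(H^2)\leqslant\bar r\max H$. $\square$

A trajectory can have a large value only when $\Pi$ is small. The next lemma shows that one such trajectory forces survival to be rare for the entire process. This is useful because ST reacts only to survival.

Let $b_r(y)$ be the probability that the process continued from a prefix $y$ is alive at level $r$. It is zero for finished $y$. Put $D=k^2\mathrm e^{2s}$.

**Lemma 3.2 (Survival bound).** *Let $s\geqslant1$, let $x$ be alive at level $r$, and let $x_j$ be its prefix at level $j$. Then, for $0\leqslant j\leqslant r$,*

$$
b_r(x_j)\leqslant D(6L)^{r-j}\frac{\Pi(x)}{\Pi(x_j)},\qquad\text{and}\qquad b_r(\emptyset)\leqslant D(6L)^r\,\Pi(x).
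$$

**Proof:** Let $y=x_j$, or let $y=\emptyset$ and $j=0$. The indices $i\in[j,r)$ with $\gamma_i<1/3$ form a final segment $r-\rho,\dots,r-1$. The other indices have $6L\gamma_i\geqslant1$. It therefore suffices to prove

$$
b_r(y)\leqslant D\prod_{a=1}^{\rho}6L\gamma_{r-a}, \tag{6}
$$

and we may assume $\rho\geqslant1$.

**1. Edges that a survivor must use.** For $1\leqslant a\leqslant\rho$, the total rate at $x_{r-a}$ is below $3c/2$. By (2), this prefix has exactly two terminal blocks, and hence $s-r+a$ terminal-free blocks. Let $F_a$ be the set of edges leaving the latter. Then $F_1\subseteq\dots\subseteq F_\rho$. Connectivity of $G$ gives $|F_a|\geqslant a$, so by (3),

$$
a\lambda_{\min}\leqslant\lambda(F_a)\leqslant3c\gamma_{r-a}. \tag{7}
$$

Let $z$ be any continuation of $y$ that is alive at level $r$. It is a forest with $s-r+2$ components. Delete from it the edges of $F_a$. What remains has a component inside each terminal-free block of $x_{r-a}$. It also has at least two components inside the union of the two terminal blocks, since $z$ is alive.

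This makes at least $s-r+a+2$ components, so $z$ contains at least $a$ edges of $F_a$. None of them belongs to $y$, because $y$ is a prefix of $x_{r-a}$.

**2. Grouping by scale.** Classify each $a$ by the least integer $l\geqslant0$ with $\lambda(F_a)\leqslant2^ls\lambda_{\min}$. There are $g\leqslant L$ nonempty classes. They are consecutive intervals, of sizes $\nu_1,\dots,\nu_g$. Put $F^{(i)}=F_{\nu_1+\dots+\nu_i}$. For $a$ in the $i$-th class,

$$
\lambda(F^{(i)})\leqslant\frac{2s}{a}\lambda(F_a). \tag{8}
$$

Indeed, the ratio of the two rates is at most 2 if $l\geqslant1$, and at most $s/a$ by (7) if $l=0$.

By part 1, for each $z$ we can successively choose disjoint sets $S_1,\dots,S_g$ of steps after $y$ such that $|S_i|=\nu_i$ and every step in $S_i$ uses an edge of $F^{(i)}$.

**3. The union bound.** By (2), any alive prefix of length $t$ is followed by an edge of a given set $F$ with probability at most $\theta_t\lambda(F)/c$, where $\theta_t=2/\max\{2,k-t\}$. Also $\sum_{t=0}^{n-3}\theta_t\leqslant M:=s+2\ln k$. Summing over $S_1,\dots,S_g$ gives

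$$
b_r(y)\leqslant\prod_{i=1}^g\frac1{\nu_i!}\left(\frac{M\lambda(F^{(i)})}{c}\right)^{\nu_i}\leqslant\frac{M^\rho}{\rho!}\cdot\frac{s^\rho}{\rho!}\prod_{a=1}^\rho6L\gamma_{r-a}.
$$

The second inequality uses (7), (8) and $\rho!/\prod_i\nu_i!\leqslant g^\rho$. The two leading factors are at most $\mathrm e^M$ and $\mathrm e^s$, which proves (6). $\square$

**Theorem 3.2 (Efficiency of ST).** *For any network with $s\geqslant1$, put*

$$
K=6k^4\Delta\,(360L)^s.
$$

*If $B\geqslant K$, then $\mathrm{CV}^2\leqslant K/B$.*

**Proof:** Let $P_j$ be the value of $P$, and $X_j^1,\dots,X_j^B$ the particles, after splitting at level $j$. Write

$$
\Gamma_j(f)=\frac{P_j}B\sum_{i=1}^Bf(X_j^i).
$$

Both $P_j$ and $\Gamma_j$ are taken to be zero if the run has stopped. At level 0 the particles are independent and $P_0=1$.

**1. Pairs of particles.** We claim that every alive prefix $x$ at a level $J$ satisfies

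$$
\mathbb E\big[P_J\,\Gamma_J(\mathbf 1_x)\big]\leqslant2D(24L)^J\,\Pi(x)\,\mathbb P(x). \tag{9}
$$

For $j\leqslant r\leqslant J$, put $\varphi_{j,r}=\mathbb E[\Gamma_j(\mathbf 1_{x_j})\Gamma_j(b_r)]/\mathbb P(x_j)$. Note that $\Gamma_j(b_j)=P_j$. By Lemma 3.2,

$$
\varphi_{0,r}=(1-1/B)\,b_r(\emptyset)+b_r(x_0)/B\leqslant D(6L)^r\Pi(x_r).
$$

Splitting increases each of the two factors in $\varphi_{j+1,r}$ at most twofold. Before splitting, separate the pairs of distinct particles, which move independently, from the diagonal pairs. For $j<r$ this gives

$$
\varphi_{j+1,r}\leqslant4\left(\varphi_{j,r}+\frac{\varphi_{j,j}\,b_r(x_{j+1})}{B}\right).
$$

Lemma 3.2 and (4) give $b_r(x_{j+1})\leqslant D\Delta(6L)^{r-j}\Pi(x_r)/\Pi(x_j)$. Iterating the recursion, we find that $\psi_r=\varphi_{r,r}/\big((24L)^r\Pi(x_r)\big)$ satisfies

$$
\psi_r\leqslant D+\frac{D\Delta}{B}\sum_{j<r}\psi_j .
$$

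Since $B\geqslant K\geqslant2sD\Delta$, induction yields $\psi_r\leqslant2D$. This is (9).

**2. The variance.** The current value of $C$, plus the weighted sum of $h$ over the living particles, is a martingale that starts at $\bar r$ and ends at the output of the run. Put $A=2^sk^2$. By Lemma 3.1, its variance at level 0 is at most $A\bar r^2/B$.

For an alive prefix $x$ at level $j$, let $x'$ be its random one-step extension and put $v(x)=\mathbb E(h(x')^2\mid x)$. The extension from level $j$ adds at most $\mathbb E[P_j\Gamma_j(v)]/B$ to the variance. The subsequent splitting adds at most the same amount. Indeed, the indicators of the extra copies have nonpositive covariances, $h\geqslant0$, and the particle weight does not increase.

Lemma 3.1 and (4) give $h(x')\leqslant A\Delta\bar r/\Pi(x)$, whether or not $x'$ is alive. Hence $v(x)\leqslant A\Delta\bar r\,h(x)/\Pi(x)$. By (9),

$$
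\mathbb E[P_j\Gamma_j(v)]\leqslant2AD\Delta(24L)^j\,\bar r\sum_x\mathbb P(x)h(x)\leqslant2AD\Delta(24L)^j\,\bar r^2.
$$

Summing over the levels, we obtain

$$
B\cdot\mathrm{CV}^2\leqslant A+4AD\Delta\sum_{j=0}^s(24L)^j\leqslant6k^4\Delta(48\mathrm e^2L)^s\leqslant K.\qquad\square
$$

**Remark 3.1 (Conditioning instead of splitting).** One can also follow a single trajectory, of initial weight 1, and force it to survive. This is classical survival biasing [16]; contraction processes with suppressed moves appear in [14, 17].

At each step, let $p$ be the probability that the next edge does not finish the trajectory. Add the weight times $(1-p)H$ to a sum $Z$, noting that $H$ does not depend on the finishing edge. If $p=0$, stop. Otherwise multiply the weight by $p$ and draw an edge conditioned on not finishing. Then $\mathbb E(Z)=\bar r$.

At level $i$ we have $p\leqslant3\gamma_i$. This is trivial if $\gamma_i\geqslant1/3$, and follows from (2) and (3) otherwise. Lemma 3.1 therefore gives $Z\leqslant\binom k2\bar r\sum_{j\leqslant s}3^j\leqslant3^sk^2\bar r$. So polynomially many samples suffice whenever $s=O(\log n)$.

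## 4. Lower Bounds

Both models below exploit the same weakness. Given *DOWN*, relays with large rates tend to be attached first. Splitting, however, favors particles that postpone these relays, because such particles are more likely to survive later steps. The budget is then spread over many orders that contribute little.

### 4.1. Model 1 — the star

**Theorem 4.1 (Sharpness of the variance bounds).** *Let $s\geqslant1$, $\Delta\geqslant2s$ and $0<q\leqslant1/4$. Among the two-terminal networks with these values of $s$ and $\Delta$ and with $\max_eq_e=q$:*

1. *there is one on which LT has $1+\mathrm{CV}^2\geqslant(\Delta/(2s))^s$;*
2. *there is one on which ST has $B(1+\mathrm{CV}^2)\geqslant\frac12(L/1536)^s$ for every $B\geqslant1$.*

**Proof:** Put $\lambda=-\ln q$. Join each relay to the first terminal by an edge, with rates specified below. Join the terminals by an edge whose rate $c$ makes the total rate $\Delta\lambda$. The event *DOWN* depends only on this last edge.

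For the first statement, give every relay the rate $\lambda$. Then $\mathbb P(T=s+1)=\prod_{i=0}^{s-1}(s-i)/(\Delta-i)\leqslant(s/\Delta)^s$, whereas $\mathbb E(H;T=s+1)\geqslant(3/4)^s\bar r$. The Cauchy–Schwarz inequality gives the claim.

For the second statement, let $g=\min\{s,\lfloor\log_2(\Delta/s)\rfloor\}\geqslant L/3$. Divide the relays into classes of sizes $\nu_0,\dots,\nu_{g-1}$, as equal as possible, and give class $l$ the rate $2^l\lambda$. The relay rates sum to at most $\Delta\lambda/2\leqslant c$.

**1. One trajectory.** Let $\pi$ be the product of the relay rates divided by $c^s$. The alive prefixes at level $s$ are the $s!$ orders of the relays, and each has probability between $2^{-s}\pi$ and $\pi$. Let $\mathcal A$ be the set of the $\prod_l\nu_l!$ orders in which the rates are nonincreasing.

Put $\tau=(\ln4)/\lambda\leqslant1$. An edge of class $l$ is born in $(2^{-l-1}\tau,2^{-l}\tau]$ with probability $1/4$. If all relay edges are born in their intervals and *DOWN* occurs, the order lies in $\mathcal A$. Hence $\mathbb E(H;\mathcal A)\geqslant4^{-s}\bar r$. By Cauchy–Schwarz,

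$$
b_s(\emptyset)\,\mathbb E(H^2;\mathcal A)\geqslant32^{-s}\frac{s!}{\prod_l\nu_l!}\,\bar r^2\geqslant(g/128)^s\,\bar r^2. \tag{10}
$$

The last step holds because the balanced multinomial coefficient is the largest of at most $4^s$ coefficients that sum to $g^s$.

**2. Any budget.** For $B=1$, (10) suffices. For $B\geqslant2$, put $f(y)=\mathbb E(H^2\mathbf 1_{\mathcal A}\mid y)$ and

$$
Y_j=\left(\frac{P_j}B\right)^2\sum_{i\ne i'}b_s(X_j^i)\,f(X_j^{i'}).
$$

Distinct particles are extended independently, and splitting leaves each survivor at least half its weight. Keeping only pairs of copies of distinct survivors, we get $\mathbb E(Y_{j+1})\geqslant\mathbb E(Y_j)/4$ for $j<s$. Also, $Y_0$ is $1-1/B$ times the left side of (10).

Every particle at level $s$ finishes at the next step, with $H=h$. Therefore $BC^2\geqslant P_s\Gamma_s(h^2)\geqslant Y_s$, and $B\,\mathbb E(C^2)\geqslant\frac12(g/512)^s\bar r^2$. $\square$

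Theorems 3.1, 3.2 and 4.1 give the middle column of Table 1. When $\Delta<2s$, both entries are $2^{O(s)}$ and no lower bound is needed.

**Remark 4.1 (The factor $\Delta$).** The factor $\Delta$ in Theorem 3.2 cannot be dropped. In the star with $s=1$, a run reaches level 1 with probability at most $B/\Delta$, and such runs contribute at least $3\bar r/4$ to the mean. Hence $B(1+\mathrm{CV}^2)\geqslant9\Delta/16$. Even on three nodes, neither LT nor ST with a fixed budget has relative error bounded uniformly over all rates.

### 4.2. Model 2 — two cliques

A large variance does not by itself rule out accurate output with high probability. The next model does rule it out, using a simple graph with equal failure probabilities.

For $n\geqslant2^{7s}$, put $m=\lfloor n^{1/7}\rfloor\geqslant2^s$. The network $\mathfrak D(n,s)$ consists of:

- two cliques $V_1,V_2$, on $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terminals, where $k=n-s$;
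- a matching of $m^3$ edges between the cliques;
- relays $1,\dots,s$, where relay $i$ is joined to $2^{s-i}m$ nodes of $V_1$.

**Theorem 4.2 (Underestimation for every budget).** *Fix $q\in(0,1)$ and $\delta>0$, and let every edge of $\mathfrak D(n,s)$ fail with probability $q$. Along any sequence with $s\to\infty$ and $n\geqslant2^{7s}$, we have $\overline R/\bar r\to0$ in probability*

1. *for LT, if $N\leqslant n^{s/8}$;*
2. *for ST, if $NB\leqslant s^{(1/2-\delta)s}$.*

**Proof:** Throughout, $s$ is sufficiently large. Put $\lambda=-\ln q$ and

$$
\alpha_i=\frac{2^{s-i}m}{m^3}\leqslant\frac{2^{-i}}m,\qquad\pi_j=\alpha_1\cdots\alpha_j .
$$

Each clique has at least $n/3+1$ nodes, and at most $2m^3$ edges lie outside the cliques.

Call an alive prefix *settled* if each clique lies within one block. A settled prefix at level $j$ has $j$ relays attached to $V_1$; the others are isolated, or *free*. A free relay $i$ is attached next with probability between $\alpha_i/2$ and $\alpha_i$. The $r$-th free relay, in increasing order of index, has index at most $j+r$.

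Call a trajectory *typical* if its first $k-2$ edges are clique edges and its next $s$ edges attach the relays in an order with at most $s\ln s$ inversions. Counting inversion tables shows that the number $\Xi$ of such orders satisfies

$$
\Xi\leqslant\binom{s+\lfloor s\ln s\rfloor}{s}\leqslant(\mathrm e+\mathrm e\ln s)^s=s^{o(s)}.
$$

We apply Lemma 2.1 to the set $\mathcal A$ of typical trajectories. Let $\mathcal G$ be the event that, at every level the run reaches, at least $B/2$ particles are settled after splitting.

**1. Unsettled prefixes are rare.** Let $\tau$ be the first time at which each clique is connected by its own edges. While the edges of a clique form $i\geqslant2$ components, at least $in/6$ of its edges join different components. An exponential variable of mean 1 has $r$-th moment at most $r^r$. Minkowski's inequality therefore gives

$$
\big(\mathbb E(\lambda\tau)^r\big)^{1/r}\leqslant\frac{12r\ln n}n .
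$$

Put $\eta=24(s+1)m^3(\ln n)/n$, which tends to zero.

An unsettled alive prefix at level $j$ is completed before time $\tau$. It has at most $k-3$ clique edges, and so at least $j+1$ other edges. It also has at most $s-j$ terminal-free blocks, so at least $j$ relays are not isolated. Thus $j$ edges at distinct relays, and one further non-clique edge, are all born before $\tau$. These birth times are independent of $\tau$, so

$$
\mathbb P(\text{alive and unsettled at level }j)\leqslant2m^{3(j+1)}\,\mathbb E(\lambda\tau)^{j+1}\sum_{|I|=j}\prod_{i\in I}\alpha_i\leqslant4\eta^{j+1}\pi_j. \tag{11}
$$

Here we used that the $\alpha_i$ are geometric with ratio $1/2$, which bounds the sum over $I$ by $\pi_j\prod_{i\geqslant1}(1-2^{-i})^{-1}<4\pi_j$.

**2. Condition 1.** Let $\mathcal M\subseteq DOWN$ be the event that no matching edge is born by time 1. On $DOWN\setminus\mathcal M$, some clique is disconnected at time 1. This has probability at most $2\sum_{a\geqslant1}n^aq^{an/6}=o(q^{m^3})$. We may therefore condition on $\mathcal M$ instead of *DOWN*, which leaves the other birth times unaffected.

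Each of the following events then has probability $o(1)$:

- Some relay edge is born before $\tau$. The probability is at most $\eta$.
- Some relay is isolated at time 1. The probability is at most $sq^m$.
- The order in which the relays receive their first edges has more than $s\ln s$ inversions. The expected number of inversions is at most $\sum_{i<i'}2^{i-i'}\leqslant s$.

If none of them occurs, the trajectory is typical.

**3. Condition 2.** Let $x$ be the level-$j$ prefix of a typical trajectory. From $x$, the remaining time until the terminals connect is exponential with rate $c_0=\lambda m^3$, and $\mathrm e^{-c_0}\leqslant\bar r$. As in (5),

$$
h(x)\leqslant\bar r\prod_{t<k-2+j}\left(1+\frac{c_0}{\Lambda_t-c_0}\right).
$$

For $t\leqslant k-3$, at least $k-t-1$ blocks are proper subsets of a clique, so $\Lambda_t-c_0\geqslant\lambda(k-t-1)n/6$. These factors have product at most $\exp(6m^3(\ln n)/n)\leqslant2$. The factor at level $i<j$ is at most $1+1/\alpha_{i+1}$. Since $\prod_i(1+\alpha_i)\leqslant2$, we obtain $h(x)\leqslant4\bar r/\pi_j$.

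Given the run up to level $j$, the conditional mean of $C_{\mathcal A}$ is thus at most $4\bar rP_j/\pi_j$. If $\mathcal G$ is violated at level $j$, then $P_j$ is at most twice the total weight of the unsettled particles. By (11),

$$
\mathbb E(C_{\mathcal A};\mathcal G^c)\leqslant32\,\bar r\sum_{j\geqslant0}\eta^{j+1}=o(\bar r).
$$

**4. Condition 3 for small budgets.** To complete a typical trajectory with a given order, a run needs some settled particle to attach the prescribed relay at every level. Hence

$$
\mathbb P(\text{the run completes a typical trajectory})\leqslant\Xi\prod_{i=1}^s\min\{1,B\alpha_i\}. \tag{12}
$$

For $B=1$, this is at most $\Xi\,2^{-s(s+1)/2}m^{-s}=o(n^{-s/8})$, which proves the statement about LT.

Put $d=\lfloor\sqrt{s/\ln s}\rfloor$. If $B\alpha_{s-d^2}\leqslant1$, the right side of (12) is at most $\Xi\,2^{-d^4/2}=o(s^{-s})$. This proves the statement about ST for such budgets.

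**5. Condition 3 for large budgets.** Suppose that $B\alpha_{s-d^2}>1$. Let $J$ be the largest multiple of $d$ not exceeding $s-4d^2$. Then

$$
B\alpha_i\geqslant2^{3d^2}\qquad(i\leqslant J). \tag{13}
$$

We show that $P_J$ is much larger than $\pi_J$, so that typical prefixes are unlikely to be present at level $J$.

A *test* consists of a set of particles at one level and a prescribed relay for each of them, both determined by the run so far. A particle *succeeds* if it attaches its relay at the next step. The test *fails* if the conditional mean $\mu$ of the number of successes is at least $2^{d^2}$, but fewer than $\mu/2$ particles succeed. By the Chernoff bound, this has probability at most $\exp(-2^{d^2}/8)$.

We use two kinds of test.

- At each level below $J$, test all settled particles, each with its first free relay.
- Let $j<J$ be a multiple of $d$, and let $\omega$ be a permutation of $\{1,\dots,d\}$. For each settled particle at level $j$, list its first $d$ free relays as $y_1,\dots,y_d$. A descendant of this particle *follows* $\omega$ as long as it attaches $y_{\omega(1)},y_{\omega(2)},\dots$ in turn. For $r=1,\dots,d$, test the followers at level $j+r-1$, each with its relay $y_{\omega(r)}$.

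There are at most $s(1+d!)$ tests, so the probability that any fails is $o(s^{-s})$. Assume now that $\mathcal G$ holds and no test fails.

Let $\beta_i=P_i/P_{i-1}$ be the fraction of particles that survive to level $i$. The test of the first kind at level $i-1$ has $\mu\geqslant B\alpha_i/4$. By (13) and induction, the run reaches level $J$, and

$$
\beta_i\geqslant\alpha_i/8\qquad(1\leqslant i\leqslant J). \tag{14}
$$

We claim that every multiple $j<J$ of $d$ satisfies the stronger bound

$$
\prod_{i=1}^d\frac{\beta_{j+i}}{\alpha_{j+i}}\geqslant\frac{d!}{8^d}. \tag{15}
$$

Suppose not. By (14), $\prod_{i=1}^{r-1}\beta_{j+i}/\alpha_{j+i}<d!\,8^{1-r}$ for every $r\leqslant d$. Fix $\omega$ and put

$$
z_r=\frac B{8^r}\cdot\frac{\prod_{i=1}^r\alpha_{j+\omega(i)}}{\prod_{i=1}^{r-1}\beta_{j+i}} .
$$

Since $\alpha_{j+\omega(i)}\geqslant2^{-d}\alpha_{j+i}$ and $8\,d!\leqslant2^{d^2}$, (13) gives

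$$
z_r\geqslant\frac{B\alpha_{j+r}\,2^{-d^2}}{8\,d!}\geqslant2^{d^2}.
$$

The first test for $\omega$ has $\mu\geqslant B\alpha_{j+\omega(1)}/4=2z_1$, so it has at least $z_1$ successes. If test $r-1$ has at least $z_{r-1}$ successes, each of them receives at least $1/(2\beta_{j+r-1})$ copies. Test $r$ then has $\mu\geqslant2z_r$, and so at least $z_r$ successes.

Thus at least $z_d$ survivors at level $j+d$ follow $\omega$. The number $z_d$ does not depend on $\omega$, and different permutations have different followers. Therefore $B\beta_{j+d}\geqslant d!\,z_d$. This is exactly (15), a contradiction.

Multiplying (15) over $j$ gives $P_J\geqslant\Phi\pi_J$, where

$$
\Phi=\left(\frac d{8\mathrm e}\right)^J=s^{(1/2-o(1))s}.
$$

The level-$J$ prefixes of typical trajectories have total probability, and hence expected total weight, at most $\Xi\pi_J$. Under our assumptions, any such particle has weight at least $\Phi\pi_J/B$. Markov's inequality gives

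$$
\mathbb P(\mathcal G\text{ holds and the run completes a typical trajectory})\leqslant\frac{B\,\Xi}{\Phi}+o(s^{-s}).
$$

After multiplication by $N$, this tends to zero whenever $NB\leqslant s^{(1/2-\delta)s}$. $\square$

Call a method *efficient* on a class of networks if, on each member, some choice of its parameters gives $|\overline R-\bar r|\leqslant\varepsilon\bar r$ with probability at least $3/4$, with effort bounded by a fixed polynomial in $n$ and $1/\varepsilon$.

**Corollary 4.1 (The thresholds).** *Fix $q\in(0,1)$ and a function $f:\mathbb N\to\mathbb N$. Consider all simple connected networks with common failure probability $q$ that have at most $f(n)$ relays, where $n$ is the number of nodes. On this class:*

1. *LT is efficient if and only if $f(n)=O(1)$;*
2. *ST is efficient if and only if $f(n)=O(\log n/\log\log n)$.*

**Proof:** Here $\Delta\leqslant n^2$ and $L\leqslant s$. Sufficiency follows from Theorems 3.1 and 3.2 and Chebyshev's inequality, taking $B=1$ when $s=0$.

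For necessity, use $\mathfrak D(n,s)$ with $s=\min\{f(n),\lfloor(\log_2n)/7\rfloor\}$. If $f$ is unbounded, then $s\to\infty$ along a subsequence, and $n^{s/8}$ eventually exceeds every polynomial. If $f(n)\log\log n/\log n$ is unbounded, then $s\ln s/\ln n\to\infty$ along a subsequence, and $s^{s/4}$ eventually exceeds every polynomial. Theorem 4.2 completes the proof. $\square$

For rational $q$, the efficient cases are FPRASs. Indeed, the $\Lambda_t$ are distinct integer multiples of $-\ln q$, so

$$
H=\sum_{t<T}\mathrm e^{-\Lambda_t}\prod_{t'<T,\ t'\ne t}\frac{\Lambda_{t'}}{\Lambda_{t'}-\Lambda_t}
$$

is a rational number computable in polynomial time.

## 5. Concluding Remarks

In the worst-case variance of the turnip, splitting replaces the base $\Delta/s$ by its logarithm, capped at $s$. On simple networks with a fixed common failure probability, this raises the number of relays that can always be handled from a constant to order $\log n/\log\log n$. No choice of budget reaches the $O(\log n)$ relays handled by the conditioned trajectory of Remark 3.1.

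Two questions remain. First, the bound $L^s$ is sharp for the variance, whereas our superexponential lower bound in probability is $s^{(1/2-o(1))s}$ and requires $n\geqslant2^{7s}$. This determines the threshold, but not the exact effort needed for accuracy with high probability. Second, our lower bounds concern the splitting rule of [7], which treats all survivors alike. We do not know how much can be gained by a rule that also uses the rates $\Lambda_t$.
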